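# WHEN LEARNING AT FIXED PRICES IS ENOUGH: STOCHASTIC ADJUSTMENT WITH PRIVATE SPEEDS

Claude

*Autonomous unpublished manuscript*

*Firms adjust their prices by projected stochastic approximation on compact convex sets, with a Lipschitz mean field. Each firm has its own gain sequence, and its errors are assumed to average out only while all prices stand nearly still. If no proper submarket has an adjustment cycle, then the errors also average out along the actual path, and the possible limit sets are determined exactly. If one has a cycle, the errors can hold the other firms for ever at prices they would like to change. Convergence to equilibrium, for all such errors and all gains with prescribed bounds on their ratios, holds if and only if the market has no cycle.*

## 1. INTRODUCTION

Barta and Varaiya [1], following Ljung [2], explain price adjustment under uncertain demand by two requirements. Each firm must be able to learn its demand when prices are held fixed, and the adjustment must be stable when demand is known. Their main theorem, T2.1 of [1], says that with some regularity the two together give almost sure convergence.

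In that theorem all firms use one gain sequence, which competitors have no reason to do. Once the gains differ, the first requirement becomes delicate. A slow firm averages its observations over stretches in which its rivals may change their prices many times. Errors which cancel at every fixed price vector then need not cancel along the path. Work on unequal gains usually excludes this through martingale or Markov assumptions on the errors, and most of it also requires the gains to be comparable or to keep a fixed order [6]–[11].

We make neither kind of assumption, and ask when learning at fixed prices is enough. The answer depends on adjustment cycles, a property of the mean field and of the permitted ratios of the gains.

(a) If no proper submarket has a cycle, then averaging at fixed prices implies averaging along the path, and the possible limit sets are exactly the chain transitive sets defined below.

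(b) If a proper submarket has a cycle, the firms outside it can be held in place whatever their mean observations are. This can happen in a market which converges for all gains whenever the errors average along the path.

(c) Convergence for all admissible gains and errors is equivalent to the absence of cycles. When each submarket has finitely many equilibria, it is equivalent to the convergence, at both ends, of every deterministic adjustment path.

For convex constraint sets and nearest-point projection, (c) contains the theorem of [1]. It needs no moment condition and no boundary condition, and it allows many equilibria. Section 2 states the results and Section 3 applies them. Earlier work is compared with ours in Section 4, and the longer proofs are in the Appendix.

## 2. AN ADJUSTMENT MODEL WITH PRIVATE GAINS

Firm $n=1,\dots,N$ keeps its instruments $v^n_t$ in a compact convex set $B^n$ with nonempty interior. Let $B=\prod B^n$. After observing a vector $z^n_t$ the firm sets

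$$v^n_{t+1}=[v^n_t+\gamma^n_t z^n_t],\tag{2.1}$$

where $[\;]$ denotes the nearest point of $B^n$. Gains and observations may be random and may depend on the whole past.

A Lipschitz map $Z=(Z^1,\dots,Z^N)$ on $B$ gives the mean observations. Put $\rho^n(v)=|[v^n+Z^n(v)]-v^n|$. Firm $n$ is *at rest* at $v$ if $\rho^n(v)=0$, that is, if $\langle Z^n(v),y-v^n\rangle\le0$ for all $y\in B^n$. An *equilibrium* is a point at which all firms are at rest.

Whatever is known about relative speeds is recorded in a *pattern*. This is a matrix of the form $c_{nm}=\limsup_j g^n_j/g^m_j\in[0,\infty]$, for some sequence of strictly positive vectors $g_j$. A common gain has $c\equiv1$. The *free* pattern, with $c_{nm}=\infty$ for $n\neq m$, imposes no restriction. Comparable gains and hierarchies of time scales lie in between. The pattern is fixed throughout.

A group $S$ of firms is *fast* if $n\in S$ and $c_{nm}<\infty$ imply $m\in S$. A *submarket* $(S,w)$ consists of a nonempty fast group, with the instruments of the outsiders frozen at $w$. It is *proper* if there is at least one outsider.

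A *window* is an interval $I=[s,t]$ of periods, and $\sum_I$ runs over $s\le u<t$. Let $\operatorname{osc}I$ be the diameter of $\{v_s,\dots,v_t\}$, and put

$$\tau^n(I)=\sum_I\gamma^n_u,\qquad e^n(I)=\sum_I\gamma^n_u\,\big(z^n_u-Z^n(v_u)\big).$$

A sequence of windows is *late* if its left ends tend to infinity. The process is *admissible* if the following conditions hold a.s.

**(C1)** $0\le\gamma^n_t\le1$, $\gamma^n_t\to0$ and $\sum_t\gamma^n_t=\infty$. If $c_{nm}<\infty$ and $\delta>0$, all sufficiently late windows satisfy $\tau^n(I)\le(c_{nm}+\delta)\tau^m(I)+\delta$.

**(C2)** There is a finite nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for every $n$ and every late sequence with $\tau^n(I_k)$ bounded,

$$|e^n(I_k)|\le\omega(\operatorname{osc}I_k)\,\tau^n(I_k)+o(1).$$

Condition (C2) forces errors to cancel only where prices hardly move. Averaging along the path is the case $\omega=0$, the condition of Kushner and Clark [3]:

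**(KC)** $e^n(I_k)\to0$ for every late sequence with $\tau^n(I_k)$ bounded.

The hypotheses (C2a) and (C2b) of [1], imposed on each firm with its own gain, read as follows.

**(L)** $z^n_t=z^n_t(v_t)$, where $z^n_t(\cdot)$ is a random function with Lipschitz constant $\ell^n_t$. Form running averages by $\bar a_{t+1}=\bar a_t+\gamma^n_t(a_t-\bar a_t)$, $\bar a_0=0$. For each fixed $v$ the averages of $z^n_t(v)$ tend a.s. to $Z^n(v)$, and those of $\ell^n_t$ tend a.s. to a constant.

We call (2.1) a *Ljung process* if (C1) and (L) hold. Such processes are admissible, by L2.1 below.

We turn to the deterministic side. A continuous path $x:[a,b]\to B$ is an *$\epsilon$-path* if $[a,b]$ can be cut into finitely many intervals, each with a fast and possibly empty group $F$ of *exempt* firms, so that on each interval the following hold.

(P1) $\rho^n(x(s))\le\epsilon$ for $n\in F$.

(P2) Each $n\notin F$ has a continuous nondecreasing *clock* $\theta^n$ such that, for $s\le s'$ and $y\in B^n$,

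$$|x^n(s')-y|^2\le|x^n(s)-y|^2+2\int_s^{s'}\langle Z^n(x),x^n-y\rangle\,d\theta^n.\tag{2.2}$$

(P3) $d\theta^n\le c_{nm}\,d\theta^m$ whenever $n,m\notin F$ and $c_{nm}<\infty$.

Inequality (2.2) is the integrated form of the projected equation $dx^n/d\theta^n\in Z^n(x)-N_{B^n}(x^n)$, where $N_{B^n}$ is the normal cone. Taking $y=x^n(s)$ shows that $x^n$ is Lipschitz in $\theta^n$. Thus a firm follows its mean observation, except that a fast group which is nearly at rest may move as it likes.

On a noncompact interval we impose the definition on every compact part. An *adjustment path* is a path which is an $\epsilon$-path for all $\epsilon>0$. It *oscillates* if it has no limit at one end of its interval. A path of a submarket is also a path of the market, with constant clocks for the outsiders.

A market or submarket has a *cycle through* $y$ if there is $y'\ne y$ such that, for every $\epsilon>0$, one $\epsilon$-path leads from within $\epsilon$ of $y$ to within $\epsilon$ of $y'$, and another does the reverse. If there is no cycle it is *acyclic*.

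An $\epsilon$-path is *complete* if its intervals and clocks can be chosen so that each firm either is exempt on some interval or has total clock time at least 1. A nonempty compact set $\Lambda$ is *chain transitive* if, for all $y,y'\in\Lambda$ and $\epsilon>0$, one can pass from $y$ to $y'$ along one or more complete $\epsilon$-paths lying in $\Lambda$, with jumps of length at most $\epsilon$ before, between and after them.

**T2.1.** *Suppose that every proper submarket is acyclic. Then:*

*(a) Every admissible process satisfies (KC) a.s.*

*(b) The set of limit points of an admissible process is a.s. chain transitive. Every chain transitive set is the set of limit points of a Ljung process with bounded observations.*

*Suppose instead that a proper submarket $(S,w)$ has a cycle through $y$. Then:*

*(c) There is a Ljung process with bounded observations which has $y$ as a limit point and in which the outsiders remain at $w$ for ever. For each outsider $n$ with $Z^n(y)\neq0$, (KC) fails.*

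**T2.2.** *The following are equivalent.*

*(a) Every admissible process converges a.s. to an equilibrium.*

*(b) Every Ljung process with bounded observations converges a.s. to an equilibrium.*

*(c) The market is acyclic.*

*If every submarket, including the whole market, has finitely many equilibria, they are also equivalent to:*

*(d) No adjustment path oscillates.*

*Proofs.* See Appendix A.2–A.5.

With a common gain there are no proper submarkets. The hypothesis of T2.1(a) is then empty, which is why the difficulty does not appear in [1]. In general, T2.1(c) shows that this hypothesis is necessary for (a), except possibly for cycles on which the mean observations of all outsiders vanish.

The condition on the errors is also as weak as it can be at interior equilibria. If $v_t$ converges to such a point, the projection is eventually inactive. Then $e^n(I)=v^n_t-v^n_s-\sum_I\gamma^n_uZ^n(v_u)$ on late windows, and (C2) holds. So under (C1), in an acyclic market with only interior equilibria, a sample path converges to an equilibrium if and only if it satisfies (C2).

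Some restriction on the map $[\;]$ is unavoidable, although [1] allows any map into $B$ which fixes $B$. Take $B=[-1,1]$, $v_0=1$, $\gamma_t=1/(t+1)$ and $z_t(v)=-v+2\sigma(-1)^t$, where $\sigma$ is a fair random sign. Send every overshoot to the opposite endpoint. The hypotheses of [1] hold, yet $v_t=(-1)^t$ when $\sigma=1$.

The next two lemmas recover the classical results.

**L2.1.** *Every Ljung process is admissible.*

*Proof.* See Appendix A.1.

**L2.2.** *Divide the firms into groups $G_1,\dots,G_R$. Let $c_{nm}$ be $1$, $0$ or $\infty$ according as $n$ is in the same group as $m$, a later one or an earlier one. Suppose each submarket $(G_1\cup\dots\cup G_j,w)$ has exactly one equilibrium. Suppose this point is Lyapunov stable, and attracts all solutions uniformly, when $G_j$ follows the projected equation at unit speed and the earlier groups stay at rest. Then the market is acyclic.*

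*Proof.* See Appendix A.6.

For $R=1$, conditions (C3b) and (C3c) of [1] make $B$ invariant under $\dot v=Z(v)$ and give the hypothesis of L2.2. Hence T2.2 contains the theorem of [1] for convex $B$ and nearest-point projection, without its condition (C3a). For $R=2$ we obtain a projected form of the two-time-scale theorem [8] under (C2).

## 3. SOME PRICE-SETTING MARKETS

In this section each firm sets one price $p^n\in[\underline b,\bar b]$, and the pattern is free. Adjustment paths are then exactly the continuous paths which obey the *law of supply and demand*:

> $x^n$ is nondecreasing on each interval where $Z^n(x)>0$, and nonincreasing on each interval where $Z^n(x)<0$.

Indeed, near a time at which firm $n$ is not at rest, it is not exempt for small $\epsilon$. Then (2.2), with $y=\bar b$ or $y=\underline b$, gives the monotonicity. Conversely, a path obeying the law has the local clocks $d\theta^n=dx^n/Z^n(x)$ where $Z^n\ne0$, and firms at rest can be exempted.

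**L3.1.** *Call a box $\prod[l^n,u^n]\subset B$ critical if it is not a point and, whenever $l^n<u^n$, we have $Z^n\ge0$ somewhere on its face $p^n=u^n$ and $Z^n\le0$ somewhere on its face $p^n=l^n$. If no box is critical, every admissible process converges a.s. to the unique equilibrium.*

*Proof.* Two equilibria of one submarket would span a critical box, so each submarket has at most one. Suppose an adjustment path oscillates, and let $l^n,u^n$ be the lower and upper limits of $x^n$ at the oscillating end. If $l^n<u^n$, then arbitrarily near that end $x^n$ rises across $[u^n-2\delta,u^n-\delta]$ for every small $\delta$. At some moment of each rise $Z^n\ge0$. Passing to the limit gives the required point of the upper face, and the lower face is treated alike. The box is therefore critical. Now apply T2.2.

### 3.1 *Gross Substitutes*

In Fisher's quasi-competitive model [13], as treated in [1], $Z^n=h^nX^n$, where $X^n$ is mean excess demand and $h^n>0$.

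**T3.1.** *Suppose $X^n$ is nondecreasing in $p^m$ for $m\ne n$, and $\sum_nX^n$ is strictly decreasing in each price. Then every admissible process converges a.s. to the unique equilibrium.*

*Proof.* Let a critical box have corners $l$ and $u$. If $l^n<u^n$, then $X^n(u)\ge0\ge X^n(l)$. If $l^n=u^n$, then again $X^n(u)\ge X^n(l)$. Summing over $n$ contradicts the second hypothesis, so L3.1 applies.

### 3.2 *Contracting Best Replies*

In the Nash model of [1, 14], $Z^n=\partial\pi^n/\partial p^n$, where the profit $\pi^n$ is strictly concave in $p^n$. Let $\bar p^n(p)$ be the best reply.

**T3.2.** *Suppose $|\bar p^n(p)-\bar p^n(q)|<\max_m|p^m-q^m|$ for all $n$ and $p\ne q$. Then every admissible process converges a.s. to the unique Nash equilibrium.*

*Proof.* Let $n$ index a longest side of a critical box. The box contains points $p,q$ with $\bar p^n(p)\ge u^n$ and $\bar p^n(q)\le l^n$. This contradicts the hypothesis, so L3.1 applies.

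### 3.3 *Markets with a Potential*

The next result needs no concavity and allows many equilibria.

**T3.3.** *Let $\Phi$ be real analytic, or $C^1$ and semialgebraic, near $B$. Suppose that $Z^n$ and $\partial\Phi/\partial p^n$ have the same sign everywhere on $B$. Then every admissible process converges a.s. to an equilibrium if and only if every submarket has finitely many equilibria.*

*Proof.* See Appendix A.7.

### 3.4 *A Market in Which Learning at Fixed Prices Is Not Enough*

On $[-1,1]^3$ let

$$Z^1=-p^1+2p^2p^3,\qquad Z^2=-p^2-2p^1p^3,\qquad Z^3=-p^3 .$$

Under (C1) and (KC), and in particular without noise, prices converge to 0 whatever the gains. To see this, apply T2.2 to firm 3 alone, which gives $p^3_t\to0$. The cross terms then become vanishing errors, and T2.2 applies to each of the other firms alone.

Now freeze $p^3=1$. The clockwise circuit of the square with corners $(\pm\frac12,\pm\frac12)$ obeys the law of supply and demand. By T2.1(c) there is a Ljung process in which firm 3 charges 1 for ever. Its mean observation at that price is $-1$, and it would learn this at any fixed price vector. Thus the two requirements of [1] do not suffice for private gains, even when the deterministic process converges for all gains. No criterion based on (KC) can detect this failure.

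## 4. CONCLUSIONS

For a common gain, the description of limit sets by Conley's chain recurrence [19] is due to Benaïm [4], and the converse to Benaïm and Hirsch [5]. T2.1(b) extends it to every pattern under (C2), provided the proper submarkets are acyclic. We claim nothing new for the common gain itself.

The closest work on unequal gains is of three kinds.

- Borkar [6] and Perkins and Leslie [7] treat asynchronous schemes whose clocks remain comparable. The latter also allow two ordered blocks of this kind.
- Two-time-scale theorems, from [8] to the recent [10], keep the order of the gains fixed. Borkar [9] lets the fast variables fail to converge, and finds that with martingale and Markov noise the slow ones follow an averaged inclusion. By T2.1(c), this conclusion can fail when only (L) is known.
- Tsitsiklis [11] allows arbitrary gains, and also delays, for martingale noise and monotone or maximum-norm contracting maps. T3.1 and T3.2 are counterparts of his results under (C2), without delays.

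Condition (d) of T2.2 is a continuous relative of the finite improvement property of Monderer and Shapley [12]. Necessary and sufficient noise conditions for a single gain are studied in [15].

Our necessity statements concern all gains with a given pattern and all errors allowed by (L). A particular gain sequence, or a narrower class of errors, may give convergence in a market with a cycle. We obtain no rates, and we do not classify the limit sets when a proper submarket has a cycle.

## APPENDIX

### A.1. *Proof of L2.1*

For any sequence $a_t$, any $a$ and any window $I=[s,t]$,

$$\sum_I\gamma_u(a_u-a)=\bar a_t-\bar a_s+\sum_I\gamma_u(\bar a_u-a).\tag{A.1}$$

So if $\bar a_t\to a$, these sums vanish along late windows with bounded $\tau$. The converse also holds (cf. [15]). Summation by parts gives

$$|\bar a_t-a|\le \exp(-\tau(I))\,|\bar a_s-a|+\max_{I'\subset I}\Big|\sum_{I'}\gamma_u(a_u-a)\Big|,$$

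and one applies this to consecutive windows with $1\le\tau\le2$.

Assume (L), let $r$ be the limit of $\bar\ell^n_t$, and let $K$ be a Lipschitz constant of $Z$. The averages of $z^n_t(\cdot)$ have Lipschitz constants $\bar\ell^n_t$, and a.s. they converge on a countable dense set. Hence they converge uniformly on $B$. Also

$$|e^n(I)|\le\Big|\sum_I\gamma^n_u\big(z^n_u(v_s)-Z^n(v_s)\big)\Big|+\operatorname{osc}I\,\sum_I\gamma^n_u(\ell^n_u+K).$$

By (A.1), condition (C2) holds with $\omega(\delta)=(r+K)\delta$.

### A.2. *Tame Windows*

In A.2 and A.3 we fix a sample path satisfying (C1) and (C2), and let $\Lambda$ be its set of limit points. Applied to single periods, (C2) gives $v_{t+1}-v_t\to0$. Since (C2) covers all late sequences, its $o(1)$ is uniform over late windows with a given bound on $\tau^n$.

An *$\eta$-swing* is a window $[a,b]$ with $|v_b-v_a|\ge\eta$. Let $\nu_\eta(I)$ be the largest number of nonoverlapping $\eta$-swings in $I$. Dividing $I$ into $q$ windows loses at most $q-1$ of them. A sequence of windows is *tame* if $\sup_k\nu_\eta(I_k)<\infty$ for every $\eta>0$.

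To *cut $I$ at scale $\delta$* is to start a new piece as soon as $v$ has moved at least $\delta$ from the start of the current piece. The number of completed pieces lies between $\nu_{2\delta}(I)$ and $\nu_\delta(I)$.

**LA.1.** *Let $I_k$ be late, with $\tau^n(I_k)$ bounded. Suppose that $I_k$ is tame or that $\tau^n(I_k)\to0$. Then $\max_{I\subset I_k}|e^n(I)|\to0$. Moreover, uniformly over $[a,b]\subset I_k$ and $y\in B^n$,*

$$|v^n_b-y|^2\le|v^n_a-y|^2+2\sum_{[a,b]}\gamma^n_u\langle Z^n(v_u),v^n_u-y\rangle+o(1).\tag{A.2}$$

*In particular, if $\tau^n(I_k)\to0$, the oscillation of $v^n$ on $I_k$ tends to zero.*

*Proof.* If $\tau^n(I_k)\to0$, the first claim is immediate from (C2). If $I_k$ is tame, cut it at scale $\delta$. There are boundedly many pieces, each of oscillation at most $3\delta$ for large $k$. Hence $|e^n(I)|\le\omega(3\delta)\tau^n(I_k)+o(1)$ for $I\subset I_k$. Now let $\delta\to0$.

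For (A.2) we adapt an estimate of Tanaka [16], dropping the index $n$. Let $s$ be the start of $I_k$, and put

$$e_u=e([s,u]),\qquad \tilde v_u=v_u-e_u,\qquad \kappa_u=v_u+\gamma_uz_u-v_{u+1}.$$

Then $\tilde v_{u+1}-\tilde v_u=\gamma_uZ(v_u)-\kappa_u$, so

$$|\tilde v_{u+1}-y|^2-|\tilde v_u-y|^2\le2\gamma_u\langle Z(v_u),\tilde v_{u+1}-y\rangle-2\langle\kappa_u,v_{u+1}-y\rangle+2|e_{u+1}||\kappa_u|.$$

The vector $\kappa_u$ is normal to $B^n$ at $v_{u+1}$. If $y$ is the centre of a ball of radius $\varrho$ in $B^n$, then $\langle\kappa_u,v_{u+1}-y\rangle\ge\varrho|\kappa_u|$. Since $\max|e_u|\to0$, summation shows that $\sum_{I_k}|\kappa_u|$ is bounded. For general $y$ we have $\langle\kappa_u,v_{u+1}-y\rangle\ge0$, and summing again gives (A.2). The last assertion follows with $y=v^n_a$.

Suppose firm $n$ is not at rest at $v^0$. Then there are $y\in B^n$, $\alpha>0$ and an open neighbourhood $U$ of $v^0$ such that

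$$\langle Z^n(v),v^n-y\rangle\le-\alpha\qquad(v\in U).\tag{A.3}$$

Choose $T$ with $2\alpha T>(\operatorname{diam}B)^2$.

**LA.2.** *If $I_k$ is late and tame, and $v_t\in U$ on $I_k$, then $\tau^n(I_k)<T$ for large $k$.*

*Proof.* Otherwise apply (A.2) to initial parts with $T\le\tau^n\le T+1$. By (A.3) the right side becomes negative.

**LA.3.** *Let $S$ be nonempty and fast. Let $I_k$ be late and tame, with $\tau^n(I_k)\to0$ for $n\notin S$. Along a subsequence, the linear interpolations of $v$ on $I_k$, suitably parametrized, converge uniformly to an adjustment path of a submarket $(S,w)$. This path lies in $\Lambda$. If $S$ contains all firms and $\min_n\tau^n(I_k)\ge1$, it is a complete $\epsilon$-path for every $\epsilon>0$.*

*Proof.* We parametrize as in [17], ignoring trivial windows of length zero. Cutting at scale $2^{-j}$ gives at most $q_j$ pieces, for all $k$. Let $\lambda_{k,j}$ be an increasing piecewise linear map of $I_k$ onto $[0,1]$ which gives these pieces equal lengths. Use $\sum_{j\ge1}2^{-j}\lambda_{k,j}$ as parameter. Parameter values closer than $2^{-j}/q_j$ belong to equal or adjacent pieces, so the corresponding points differ by at most $4\cdot2^{-j}+o(1)$. The Arzelà–Ascoli argument gives a uniform limit $x$, which lies in $\Lambda$. By LA.1 the outsiders are constant along $x$.

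Fix $\epsilon>0$. For a parameter value $s$, let $F_s$ consist of those $n\in S$ for which every $m$ with $c_{nm}<\infty$ is at rest at $x(s)$. This group is fast, since the relation $c_{nm}<\infty$ is transitive. Choose a neighbourhood of $s$ on which $F_s$ satisfies (P1), and on which $x$ stays in a set $U$ as in (A.3) for every $m\in S$ not at rest at $x(s)$. Cut $[0,1]$ into finitely many closed intervals, each inside one such neighbourhood.

On one of these intervals, LA.2 bounds the cumulated gains of the firms not at rest at $x(s)$. Then (C1) bounds those of all firms in $S\setminus F_s$. By Helly's theorem they converge, along a subsequence, to nondecreasing functions $\theta^n$, and (C1) gives (P3).

For $m$ not at rest, (A.2) and (A.3) give

$$2\alpha\big(\theta^m(b)-\theta^m(a)\big)\le|x^m(a)-y|^2-|x^m(b)-y|^2 .$$

So $\theta^m$ is continuous, and the other clocks are continuous by (P3). Now (A.2) passes to the limit and yields (2.2). Finally, a firm which is never exempt has total clock time $\lim\tau^n(I_k)$, which proves the last claim.

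### A.3. *An Induction over Groups*

For any group $S$, let $P(S)$ be the following statement: *every late sequence with $\tau^n(I_k)$ bounded for all $n\notin S$ is tame.*

**LA.4.** *Suppose $P(S)$ fails, but $P$ holds for every proper subset of $S$. Then $S$ is nonempty and fast, and some submarket $(S,w)$ has a cycle. If this submarket has finitely many equilibria, it has an oscillating adjustment path lying in $\Lambda$.*

*Proof.* Take late $I_k$ with the gains of the outsiders bounded and $\nu_\eta(I_k)\to\infty$. If $n\in S$, $m\notin S$ and $c_{nm}<\infty$, then $\tau^n(I_k)$ is bounded too, contrary to $P(S\setminus\{n\})$. So $S$ is fast.

Divide $I_k$ into at most $\lceil\sqrt{\nu_\eta(I_k)}\rceil$ windows, on each of which the outsiders' total gain is $o(1)$. In one of them the number of $\eta$-swings still tends to infinity, and we rename it $I_k$. By LA.1, after passing to a subsequence, the outsiders' instruments converge uniformly on $I_k$ to some $w$. In particular $S$ is nonempty.

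Let $B_w$ be the slice of $B$ in which the outsiders are at $w$. Let $E\subset B_w$ be the set of equilibria of $(S,w)$. It is compact, and nonempty by Brouwer's theorem.

An oscillating adjustment path gives a cycle, because it passes alternately near two of its limit points. So we may assume:

$(*)$ $(S,w)$ has no oscillating adjustment path in $\Lambda$.

We show that there is nevertheless a cycle, and that $E$ is infinite. Subsequences are extracted diagonally without further comment.

*Step 1. For any $\rho>0$, subwindows $J_k\subset I_k$ on which $\operatorname{dist}(v_t,E)\ge\rho$ form a tame sequence.*

At each point of the compact set $\{v\in B_w:\operatorname{dist}(v,E)\ge\rho\}$, some firm of $S$ is not at rest. For small $\delta$, every ball of radius $3\delta$ about such a point lies in one of the corresponding sets $U$. Suppose $J_k$ is not tame. For some such $\delta$, cutting at scale $\delta$ gives a number of pieces tending to infinity.

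Fix $i$. For large $k$ the $i$th piece lies in one set $U$, belonging to a firm $n\in S$. Its gain $\tau^n$ is eventually below $T$. Otherwise an initial part with $T\le\tau^n\le T+1$ would be tame by $P(S\setminus\{n\})$, contrary to LA.2. Using $P(S\setminus\{n\})$ again, we find that the $i$th pieces form a tame sequence.

By LA.3 they converge to an adjustment path whose ends are at least $\delta$ apart. Joining these paths for $i=1,2,\dots$ contradicts $(*)$.

*Step 2. The submarket has a cycle.*

Fix $\epsilon>0$. Choose $\rho$ so that $\rho^n\le\epsilon$, for all $n\in S$, within distance $2\rho$ of $E$. Cover the $\rho$-neighbourhood of $E$ by $M$ closed balls of radius $2\rho$ centred in $E$. Cut $I_k$ at scale $\eta/2$, and shorten the $i$th piece as follows. On entering one of the balls, skip to the last visit of the piece to that ball, and continue from the next period.

There are at most $M$ skips. The retained stretches avoid the balls, so by Step 1 and LA.3 they converge to adjustment paths. Each skip converges to a pair of points in the intersection of one ball with $B_w$. The segment between them is an $\epsilon$-path on which all of $S$ is exempt.

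The $i$th piece thus yields an $\epsilon$-path whose ends are at least $\eta/2$ apart. Joining these gives an $\epsilon$-path with two limit points $y_\epsilon,y'_\epsilon$ at least $\eta/2$ apart. Any cluster point of $(y_\epsilon,y'_\epsilon)$ as $\epsilon\to0$ is a cycle.

*Step 3. The set $E$ is infinite.*

Suppose it is finite. Consider the limits of $v_{t_k}$, along subsequences, where $t_k\in I_k$ and the number of $\eta$-swings in $I_k$ after $t_k$ tends to infinity. They form a nonempty closed set $\Lambda'\subset\Lambda\cap B_w$.

First let $y=\lim v_{t_k}\in\Lambda'\setminus E$. Let $t_{k,j}$ be the first time from $t_k$ on at which $\operatorname{dist}(v_t,E)\le2^{-j}\operatorname{dist}(y,E)$, for $j\ge1$. By Step 1, for fixed $j$ this time exists for large $k$, and the stretch before it is tame. Hence the number of swings after it still tends to infinity.

The limits of the stretches between these times join into an adjustment path in $\Lambda$ starting at $y$. Its junctions lie in $\Lambda'$ and approach $E$. By $(*)$ the path converges to a point of $\Lambda'\cap E$.

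Next let $\bar y=\lim v_{t_k}\in\Lambda'\cap E$. Fix $\rho_0<\eta/3$ smaller than half of every distance between two points of $E$. Let $t_{k,0}$ be the first time after $t_k$ at which $|v_t-\bar y|\ge\rho_0$. For large $k$ it exists, and $[t_k,t_{k,0}]$ contains no $\eta$-swing. So $v_{t_{k,0}}$ tends to a point $y\in\Lambda'\setminus E$ with $|y-\bar y|=\rho_0$.

For $j\ge1$, let $t_{k,j}$ be the last time before $t_{k,0}$ at which $|v_t-\bar y|\le2^{-j}\rho_0$. The stretches $[t_{k,j},t_{k,j-1}]$ are tame by Step 1. Their limits join into an adjustment path in $\Lambda$ which is defined on a left half-line and ends at $y$. By $(*)$ it has a limit at the left end, which must be $\bar y$.

In both cases, adjoining the limit in $E$ leaves an adjustment path, since near that point all of $S$ can be exempted. Alternating the two constructions gives an adjustment path in $\Lambda$ which moves by $\rho_0$ infinitely often. This contradicts $(*)$.

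### A.4. *Imitating a Path*

By the definition of a pattern, there are positive vectors $g_k$ with components at most $1/k$ which satisfy

$$g^n_k\le(c_{nm}+1/k)\,g^m_k\quad\text{whenever }c_{nm}<\infty.\tag{A.4}$$

Put $\epsilon_k=2^{-k}\min_{j\le k}\min_ng^n_j$. Constants $C$ below depend only on $B$, $Z$ and $N$. A firm with zero gain is given the observation $Z^n(v_t)$.

A *transfer* of a fast group $G$ to a point $p$, at scale $\lambda$, is one period of the following kind. Each $n\in G$ has gain $\lambda g^n_k$ and observes $(p^n-v^n_t)/(\lambda g^n_k)$, and the other firms have gain zero. These gains satisfy the ratio bounds (A.4). If each distance $|p^n-v^n_t|$ is at most $2\lambda\min_mg^m_k$, these observations have norm at most 2.

**LA.5.** *Let $x$ be an $\epsilon_k$-path of a submarket $(S,w)$, on a compact interval. There is a finite run of (2.1) which leads from the first point of $x$ to its last and stays within $C\epsilon_k$ of $x$. Its gains are at most $1/k$, satisfy the ratio bounds (A.4), and vanish for outsiders. Its observations are bounded by $C$, and on every subwindow*

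$$|e^n(I)|\le C2^{-k}\big(\tau^n(I)+1\big).\tag{A.5}$$

*If $x$ is a complete path of the whole market, every firm can be given total gain at least 1.*

*Proof.* Refine the intervals of $x$ so that $x$ varies by at most $\epsilon_k$ on each, and let $q$ be their number. Consider one of them, $[a,b]$, with exempt group $F$, and put $p=x(a)$. Subdivide it finely, and use one *ordinary* period for each subinterval $[s,s']$.

For $n\in F$, put $u^n=[p^n+Z^n(p)]$ and $\mu^n=p^n+Z^n(p)-u^n$. The vector $\mu^n$ is normal at $u^n$, and $|u^n-p^n|=|\mu^n-Z^n(p)|\le\epsilon_k$. Give the firm gain $g^n_k$ and observation $\mu^n+(u^n-v^n_t)/g^n_k$. It moves to $u^n$ and stays there.

For $n\in S\setminus F$, take $\gamma^n_t=\theta^n(s')-\theta^n(s)$ and $\gamma^n_tz^n_t=\int_s^{s'}Z^n(x)\,d\theta^n$. This is Moreau's catching-up scheme [20]. The projection is nonexpansive, so (2.2) with $y=v^n_t$ gives

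$$\begin{aligned}|v^n_{t+1}-x^n(s')|^2&\le|v^n_t-x^n(s)|^2+2\int_s^{s'}\langle Z^n(x),x^n-x^n(s')\rangle\,d\theta^n+|\gamma^n_tz^n_t|^2\\&\le|v^n_t-x^n(s)|^2+C(\gamma^n_t)^2 .\end{aligned}$$

Choose the subdivision so fine that these firms stay within $\epsilon_k/q$ of $x$ and have gains at most $\min_mg^m_k/k$. Choose it also with at least $1/\min_mg^m_k$ subintervals. The ratio bounds hold by (P3) and (A.4), because $F$ is fast. In every ordinary period $|z^n_t-Z^n(v_t)|\le C2^{-k}$.

Next transfer $F$ to $x(b)$ at scale $2^{-k}$, and then transfer $S$ to $x(b)$ at scale $2^{-k}/q$. Both transfers have bounded observations. The first adds at most $C2^{-k}g^n_k$ to the error of a firm in $F$, and it follows a period in which that firm had gain $g^n_k$. The transfers of the second kind add at most $C2^{-k}$ over the whole run. This proves (A.5). The last assertion follows from the choice of gains.

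### A.5. *Proofs of T2.1 and T2.2*

*T2.1(a).* By LA.4, $P(S)$ holds for every proper group $S$. So any late sequence on which one firm's gain is bounded is tame. LA.1 now gives (KC).

*T2.1(b).* Call a window *standard* if $\min_n\tau^n\ge1$ on it and it is the union of at most two windows with $\min_n\tau^n\le2$. By the preceding paragraph, late sequences of standard windows are tame.

Fix $\epsilon>0$. By LA.3, the ends of every sufficiently late standard window lie within $\epsilon/2$ of the ends of a complete $\epsilon$-path in $\Lambda$. Given $y,y'\in\Lambda$, choose a late $s$ with $v_s$ within $\epsilon/2$ of $y$, and a much later $t$ with $v_t$ within $\epsilon/2$ of $y'$. Cut $[s,t]$ each time $\min_n\tau^n$ reaches 1, and merge the remainder with the last piece. All pieces are standard, so $\Lambda$ is chain transitive.

Conversely, let $\Lambda$ be chain transitive and fix $y\in\Lambda$. At stage $k$, take chains of complete $\epsilon_k$-paths in $\Lambda$ which lead from $y$ through all points of a finite $\epsilon_k$-net and back to $y$. Imitate each path by LA.5, and link consecutive runs by transfers of all firms at scale $2^{-k}$.

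Every run gives each firm gain at least 1. Hence (C1) holds, and a window with bounded $\tau^n$ meets boundedly many runs. So (A.5) gives (KC). Define

$$z_t(v)=Z(v)+z_t-Z(v_t).\tag{A.6}$$

By A.1 this is a Ljung process. Its observations are bounded and its set of limit points is $\Lambda$.

*T2.1(c).* Let $y,y'$ be a cycle of $(S,w)$. Until the last paragraph of this construction we allow $S$ to contain all firms. At stage $k$, starting from a large odd $k$, imitate an $\epsilon_k$-path. It goes from within $\epsilon_k$ of $y$ to within $\epsilon_k$ of $y'$ if $k$ is odd, and in the reverse direction if $k$ is even. Then insert one *idle* period, described next. Then transfer all firms, at scale $2^{-k}$, to the start of the next path. Outside idle periods use (A.6).

Let $\psi:B\to[0,1]$ be Lipschitz, equal to 0 near $y$ and to 1 near $y'$. Let $h_j$ list the vectors $g_1,g_2,\dots$, each repeated often enough that $\sum_jh^n_j=\infty$ for all $n$. Fix $\lambda\in(0,1]$. In the idle periods take

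$$\begin{aligned}&\text{stage }2j-1:&&\gamma_t=\lambda h_j,&&z_t(v)=(1+\lambda^{-1})\,(1-\psi(v))\,Z(v),\\&\text{stage }2j:&&\gamma_t=h_j,&&z_t(v)=(1+\lambda)\,\psi(v)\,Z(v).\end{aligned}$$

At the actual prices these observations are zero, so nobody moves. At every fixed $v$, the two terms $\gamma^n_t(z^n_t(v)-Z^n(v))$ of such a pair cancel.

Condition (C1) holds. In a late window with bounded $\tau^n$, the unpaired idle terms tend to zero. So does the contribution of the other periods, by (A.5) and the summability of $2^{-k}$. The functions $z_t(\cdot)$ are uniformly bounded and uniformly Lipschitz. By A.1 we have a Ljung process. It has $y$ and $y'$ as limit points, and the outsiders never leave $w$.

Choose $\lambda$ so that $Z^n(y)+\lambda Z^n(y')\ne0$ for each outsider with $Z^n(y)\ne0$. An outsider's gains outside idle periods are summable. So on late windows with $\tau^n\to1$,

$$e^n\to-\frac{Z^n(y)+\lambda Z^n(y')}{1+\lambda},$$

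and (KC) fails for these outsiders.

The errors just constructed are deterministic. Multiplying all of them by one fair random sign gives $Ez_t(v)=Z(v)$, as in [1], and the same behaviour with probability at least $\frac12$.

*T2.2.* By L2.1, (a) implies (b). The construction above, with $S$ the whole market, shows that (b) implies (c). An oscillating adjustment path gives a cycle, so (c) implies (d).

Suppose an admissible sample path does not converge. Then $P$ fails for the group of all firms. Apply LA.4 to a minimal group for which it fails. The market has a cycle, and if submarkets have finitely many equilibria it has an oscillating adjustment path. So (c) gives convergence, and so does (d) under the finiteness assumption.

Finally, suppose $v_t\to v^0$ and firm $n$ is not at rest at $v^0$. All late sequences are then tame and eventually lie in $U$. Since $\sum_t\gamma^n_t=\infty$, this contradicts LA.2. Hence the limit is an equilibrium.

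We record one consequence for use in A.7.

**LA.6.** *Suppose all submarkets have finitely many equilibria. If an adjustment path oscillates at one end, its set $\Omega$ of limit points at that end contains an oscillating adjustment path.*

*Proof.* In the construction for T2.1(c), use portions of the given path which recede to that end. The resulting process does not converge, and its limit points lie in $\Omega$. Apply LA.4.

### A.6. *Proof of L2.2*

Let $M_j$ be the set where $G_1,\dots,G_j$ are at rest, with $M_0=B$. By uniqueness and compactness, on $M_j$ the instruments of these groups are continuous functions of the remaining ones. We show by downward induction on $j$ that an adjustment path in $M_j$ makes finitely many swings of each size. This is clear for the single point $M_R$.

Let $x$ lie in $M_{j-1}$, and let $J$ be a component of the set of times at which $x\notin M_j$. On a compact part of $J$, for small $\epsilon$, neither $G_j$ nor any later group is exempt. By (P3), the firms of $G_j$ share one clock and the later groups are frozen. So on $J$ the path is a time change of a solution of the equation in L2.2.

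By Lyapunov stability such a solution cannot emerge from the equilibrium. Hence $J$ is an initial part of the domain. Uniform attraction and bounded speed allow only finitely many swings of each size on $J$. Afterwards $x$ lies in $M_j$, which completes the induction. Thus (d) of T2.2 holds.

### A.7. *Proof of T3.3*

Write $\Phi_n=\partial\Phi/\partial p^n$. Let $M_F$ be the set where all firms of $F$ are at rest. It is described by the signs of the $\Phi_n$ and the price bounds, so it is globally subanalytic. We use $C^1$ cell decomposition [18]: such a set is a finite union of $C^1$ cells, each of which is built coordinate by coordinate from graphs of $C^1$ functions and bands between them.

If a submarket has infinitely many equilibria, they therefore contain an arc. Running back and forth along it gives a cycle, and T2.2 proves necessity.

Suppose all submarkets have finitely many equilibria. Then $M_F$ has finite fibres over $p^{-F}$, so it is a finite union of $C^1$ graphs over cells. Hence it is a countable union of sets $D_i$ on which

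$$|p-q|\le K_i\,|p^{-F}-q^{-F}|.\tag{A.7}$$

Let $x$ be an adjustment path. We prove the following by induction on $|F|$: if the $x^n$ with $n\notin F$ are monotone on $[a,b]$, then

$$f_F(s)=\Phi(x(s))-\sum_{n\notin F}\int_a^s\Phi_n(x)\,dx^n$$

is nondecreasing on $[a,b]$. For $F=\emptyset$ it is constant, by the chain rule.

For the inductive step let $A=\{s:x(s)\in M_F\}$. Near a time outside $A$, some $m\in F$ is not at rest. There $x^m$ is monotone and $\Phi_m\,dx^m\ge0$. By induction, $f_F$ is locally nondecreasing outside $A$.

Put $\sigma(s)=s+\sum_{n\notin F}|x^n(s)-x^n(a)|$. Take $s<s'$ with $p=x(s)$ and $q=x(s')$ in the same $D_i$. For $n\in F$, being at rest at both points gives

$$\Phi_n(p)(q^n-p^n)\le0\le\Phi_n(q)(q^n-p^n).$$

By (A.7) and the uniform continuity of $\nabla\Phi$, it follows that $f_F(s')-f_F(s)=o(\sigma(s')-\sigma(s))$, uniformly for fixed $i$. Therefore $f_F(A)$ has measure zero.

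If $f_F$ were lower at some later time than at an earlier one, choose an intermediate value outside $f_F(A)$. Consider the last time between the two at which this value is taken. There $f_F$ is not locally nondecreasing, although that time is outside $A$. This contradiction completes the induction. With $F$ the whole market, $\Phi(x(s))$ is nondecreasing.

Next suppose $\Phi(x(s))$ is constant. Apply the claim with $F$ consisting of all firms but $m$. It shows that $x^m$ is locally constant wherever firm $m$ is not at rest. We deduce, by induction on $|F|$, that $x$ is constant on any interval where the firms outside $F$ are constant. Outside $A$ one more firm is locally constant, so $x$ is locally constant there by induction. On $A$ the path takes finitely many values. Its image is countable and connected, hence a point.

Thus $\Phi$ is nondecreasing along adjustment paths, and no level set of $\Phi$ contains a nonconstant one. If an adjustment path oscillated, $\Phi$ would be constant on its set $\Omega$ of limit points, contrary to LA.6. So (d) of T2.2 holds.
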